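# The oracle complexity of finding partial optima of high-dimensional biconvex problems and the limits of inertial acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a biconvex function on a product of two compact convex sets. We ask how many oracle calls are needed to find an $\varepsilon$-partial optimum, that is, a point which neither block alone can improve by more than $\varepsilon$. Let $\Delta$ bound the initial optimality gap, let $\varepsilon/\Delta$ be sufficiently small, and let the dimension be unrestricted. If the sets have radius $R$, the partial gradients are Hölder continuous with exponent $\nu\in[0,1]$ and constant $M$, and $\Delta\le MR^{1+\nu}$, we prove that the first-order complexity has order
$$\frac{\Delta}{\varepsilon}\Big(\frac{MR^{1+\nu}}{\varepsilon}\Big)^{2/(1+3\nu)}.$$
This is $\varepsilon^{-3}$ for Lipschitz functions and $\varepsilon^{-3/2}$ for smooth ones. If the blocks are instead $L$-smooth relative to kernels of Bregman diameter $\Omega$, the kernels are accessed only through oracles, and $\Delta\le L\Omega$, the order is $\Delta L\Omega/\varepsilon^2$, and it is attained without inertia. With exact block minimization the order is $\Delta/\varepsilon$.

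The lower bounds hold for randomized algorithms, even when the coupling is a known quadratic. In the Hölder setting we also show that the query points of any first-order algorithm must, in the worst case, travel a distance of order $R\Delta/\varepsilon$. Hence, on smooth problems, methods whose squared steps sum to $O(\Delta/M)$ need order $\varepsilon^{-2}$ iterations. These include the inertial structure-adapted method of Gao, Cai, Wang and Han with Euclidean kernels and fixed step and safeguard parameters.

**Keywords** Biconvex optimization · Partial optimum · Oracle complexity · Bregman distance · Inertial methods

**Mathematics Subject Classification** 90C26 · 90C60 · 68Q25

## 1 Introduction

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be compact convex sets, and let $\Phi$ be biconvex, meaning convex in each block when the other is fixed. We study the problem
$$\min_{x\in X,\ y\in Y}\ \Phi(x,y), \tag{1}$$
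with particular attention to the structured case $\Phi(x,y)=F(x)+G(y)+H(x,y)$. Matrix factorization and dictionary learning are typical examples; see [12, 24]. Since (1) is nonconvex, the usual goal is a *partial optimum*, a point that is optimal in each block separately.

The basic method is alternating minimization,
$$x^{k+1}\in\arg\min_{x\in X}\Phi(x,y^k),\qquad y^{k+1}\in\arg\min_{y\in Y}\Phi(x^{k+1},y). \tag{2}$$
Much work has gone into making its steps cheaper. Bolte, Sabach and Teboulle [5] linearize $H$. Nikolova and Tan [20] keep $H$ and linearize $F$ and $G$, which gives the ASAP algorithm. Gao, Cai, Wang and Han [11] combine this choice with Bregman distances and extrapolation:
$$\begin{cases}
x^{k+1}=\arg\min_{x\in X}\big\{H(x,y^k)+\langle\nabla F(\bar x^k),x\rangle+\tfrac1\tau D_h(x,\bar x^k)\big\},\\[2pt]
y^{k+1}=\arg\min_{y\in Y}\big\{H(x^{k+1},y)+\langle\nabla G(\bar y^k),y\rangle+\tfrac1\tau D_\psi(y,\bar y^k)\big\}.
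\end{cases} \tag{3}$$
Here $\bar x^k=x^k+\alpha_k(x^k-x^{k-1})$ and $\bar y^k=y^k+\beta_k(y^k-y^{k-1})$. They call the scheme ASABP when $\alpha_k=\beta_k=0$, and IASABP when these weights are chosen by a line search. An inertial version of the method of [5] is studied in [22].

It is proved in [11] that the smallest Bregman distance between consecutive iterates is $O(1/K)$ after $K$ iterations. This order is the same with and without inertia, although the inertial method is faster in the experiments. Analyses based on Kurdyka–Łojasiewicz inequalities [1, 4, 5, 8] describe the limiting behavior of such methods on an individual function. Two questions remain. How much work is needed to reach an approximate partial optimum, and can inertia reduce it?

There is an easy upper bound. Scheme (2) makes at most $\Delta/\varepsilon$ block updates that each gain $\varepsilon$, and each update is a convex problem of known complexity. The product of these two counts looks wasteful, because it assumes that nothing learned in one subproblem helps with the next. We prove that it cannot be improved. For unrestricted dimension and small $\varepsilon/\Delta$, the last column below is the exact order of complexity. The first two rows assume $\Delta\le MR^{1+\nu}$. The third assumes $\Delta\le L\Omega$ and kernels that are known only through oracles.

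| Setting | One convex block | Biconvex problem |
|---|---|---|
| Lipschitz function ($\nu=0$) | $(MR/\varepsilon)^2$ | $\Delta M^2R^2/\varepsilon^{3}$ |
| Lipschitz gradient ($\nu=1$) | $(MR^2/\varepsilon)^{1/2}$ | $\Delta M^{1/2}R/\varepsilon^{3/2}$ |
| Relative smoothness | $L\Omega/\varepsilon$ | $\Delta L\Omega/\varepsilon^{2}$ |
| Exact block minimization | $1$ | $\Delta/\varepsilon$ |

For smooth functions on balls, the order is thus $\varepsilon^{-1/2}$ in the jointly convex case [19], $\varepsilon^{-1}$ in the convex–concave case [17, 21], and $\varepsilon^{-3/2}$ in the biconvex case.

The results also answer the question about inertia. Over general kernels, no method beats plain Bregman gradient steps applied to one block at a time. With a Lipschitz gradient, inertia lowers the order from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$. However, this gain is unavailable to any method that obeys the usual uniform bound on the sum of its squared steps.

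The middle column of the table is known [10, 13, 18, 19], and our upper bounds follow directly from it. The contribution lies in the lower bounds, which to our knowledge are new. They use several earlier ideas:

- Nemirovski's maximum of shifted coordinates [19] and its local smoothing [13];
- random hidden directions [6, 23];
- the nonconvex chains of Carmon, Duchi, Hinder and Sidford [6, 7];
- the insertion of a convex chain into each link of a nonconvex one, used for nonconvex–strongly-concave minimax problems in [15, 26];
- the worst-case kernel of Dragomir, Taylor, d'Aspremont and Bolte [10].

Upper bounds of a similar product form are known for Goldstein stationarity [14, 25], a different notion that we do not treat.

Concatenating chains is not enough on a bounded set. If the solutions of $T$ subproblems must fit into one ball together, each has radius $R/\sqrt T$. In the Lipschitz case their total cost is $T(MR/(\sqrt T\varepsilon))^2$, which is the cost of a single convex problem. In our construction each subproblem uses a fixed fraction of the whole radius and is then erased, leaving only a record of size of order $R/\sqrt T$. The main task is to show that this reuse of the radius creates no other approximate partial optima.

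Section 2 fixes the problem classes, the oracles and some auxiliary functions. Section 3 gives the algorithm and the upper bounds, and Section 4 proves the lower bounds. Section 5 applies them to (3), and Section 6 concludes.

## 2 Preliminaries

Norms are Euclidean, $a_+$ is the componentwise positive part of $a$, and $\mathbf 1$ is the vector of ones. For a differentiable convex function $h$, we write $D_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$. The letters $c$ and $C$, with or without subscripts, denote positive absolute constants.

### 2.1 Partial optima and problem classes

**Definition 2.1** A point $(x,y)\in X\times Y$ is an *$\varepsilon$-partial optimum* of (1) if
$$\Phi(x,y)\le\min_X\Phi(\cdot,y)+\varepsilon\qquad\text{and}\qquad\Phi(x,y)\le\min_Y\Phi(x,\cdot)+\varepsilon .$$

For $\varepsilon=0$ this is the partial optimum of [12], called a Nash point in [24]. We always make the first of the following assumptions, together with one of the other two.

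**Assumption 2.1** The sets $X$ and $Y$ are compact and convex and contain the origin. The function $\Phi$ is continuous and biconvex on $X\times Y$, and $\Phi(0,0)-\min_{X\times Y}\Phi\le\Delta$.

**Assumption 2.2** The sets $X$ and $Y$ lie in the balls of radius $R$ about the origin. For some $\nu\in[0,1]$, each partial function $\phi=\Phi(\cdot,y)$ or $\phi=\Phi(x,\cdot)$ has a subgradient selection with $\|\nabla\phi(a)-\nabla\phi(b)\|\le M\|a-b\|^\nu$.

The case $\nu=0$ contains the nonsmooth functions whose partial subgradients are bounded by $M/2$.

**Assumption 2.3** The function $\Phi$ is continuously differentiable. The kernels $h$ and $\psi$ are finite, strictly convex and continuously differentiable. The functions $Lh-\Phi(\cdot,y)$ and $L\psi-\Phi(x,\cdot)$ are convex on $X$ and $Y$, respectively. Finally, $D_h\le\Omega$ on $X\times X$ and $D_\psi\le\Omega$ on $Y\times Y$.

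### 2.2 Oracles and algorithms

**Definition 2.2** In (ii) and (iii), $\chi$ is any proper lower semicontinuous convex function, chosen by the algorithm, whose domain meets the set concerned.

- (i) A *first-order query* at a point returns the value and the partial subgradients of $\Phi$. Under Assumption 2.3 it also returns the values and gradients of $h$ and $\psi$.
- (ii) A *block query* returns the minimizer of least norm of $\Phi(\cdot,y)+\chi$ over $X$ for a given $y$, or of $\Phi(x,\cdot)+\chi$ over $Y$ for a given $x$.
- (iii) A *mirror query* returns the minimizer of $h+\chi$ over $X$, or of $\psi+\chi$ over $Y$.

A deterministic algorithm chooses its queries and its output as arbitrary functions of the previous answers. A randomized algorithm is a random deterministic algorithm.

**Remark 2.3** In the lower bounds we give the algorithm extra power. The objective is $F+G+H$, and the algorithm knows $H$, $X$ and $Y$. First-order queries may be placed anywhere in $3X\times3Y$, and they return the values and gradients of $F$ and $G$ separately. An algorithm with a budget of $K$ queries may output up to $K+1$ points of $X\times Y$. It *succeeds* if one of them is an $\varepsilon$-partial optimum.

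### 2.3 Auxiliary functions

Fix $\sigma=1/20$. Let $\rho$ be the convex function on $\mathbb R$ with $\rho(0)=0$ and $\rho'(a)=\min\{a_+,1\}$. For a vector $r$, put
$$\Gamma(r)=\rho(\|r_+\|)=\max\big\{\langle\lambda,r\rangle-\tfrac12\|\lambda\|^2:\ \lambda\ge0,\ \|\lambda\|\le1\big\}.$$
The function $\Gamma$ is convex and nondecreasing in each argument. Its gradient $r_+/\max\{1,\|r_+\|\}$ is a projection onto a convex set, so it is $1$-Lipschitz.

Let $A:\mathbb R\to[0,1]$ be given by $A(0)=0$ and $A'(a)=64\,\mathrm{dist}\big(a,\mathbb R\setminus(\tfrac14,\tfrac12)\big)$. Then $A=0$ on $(-\infty,\tfrac14]$, $A=1$ on $[\tfrac12,\infty)$, $0\le A'\le8$, and
$$A(a)=\frac{A'(a)^2}{128}\ \text{ for } a\le\tfrac38,\qquad 1-A(a)=\frac{A'(a)^2}{128}\ \text{ for } a\ge\tfrac38. \tag{4}$$

For an integer $N\ge2$, put $\gamma=\sigma/(3N)$ and define on $\mathbb R^N$
$$\ell(u)=\max\Big\{\sum_{i=1}^N\pi_i(-u_i-3\gamma i)-\frac\gamma2\|\pi\|^2:\ \pi\ge0,\ \sum_{i=1}^N\pi_i=1\Big\}.$$
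This is a smoothed form of Nemirovski's function. Let $\pi(u)$ denote the maximizer.

**Lemma 2.4**

- (i) *The function $\ell$ is convex, $\nabla\ell=-\pi$ is $(1/\gamma)$-Lipschitz, and $-u_N-2\sigma\le\ell(u)\le\max_i(-u_i)$.*
- (ii) *If $|u_i|<\gamma/2$ and $\pi_i(u)>0$, then $u_l>\frac32\gamma(i-l)$ for all $l<i$.*

**Proof** Put $b_i=-u_i-3\gamma i$. The vector $\pi(u)$ is the projection of $b/\gamma$ onto the simplex, which gives the Lipschitz bound. The lower estimate in (i) follows by taking the last vertex of the simplex, and the upper estimate is clear.

For (ii), the projection has the form $\pi_l=(b_l-a)_+/\gamma$ for a threshold $a$. Since $\pi_i>0$ and $\pi_l\le1$, we have $b_i>a\ge b_l-\gamma$. Hence $u_l>u_i+3\gamma(i-l)-\gamma>\frac32\gamma(i-l)$. □

## 3 Algorithm and upper bounds

### 3.1 The algorithm

Let $\phi$ be a partial function of $\Phi$, and let $Z$ be the corresponding set $X$ or $Y$. Under Assumption 2.2 we use the inertial scheme of [2], with a step chosen as in [9, 18]. Put
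$$N_\nu=\Big(\frac{MR^{1+\nu}}{\varepsilon}\Big)^{\frac2{1+3\nu}},\qquad I=\lceil64N_\nu\rceil,\qquad\delta=\frac{\varepsilon}{2I},\qquad\hat L=M^{\frac2{1+\nu}}\delta^{-\frac{1-\nu}{1+\nu}}.$$
Starting from $a^0=b^0\in Z$ and with $\omega_i=2/(i+2)$, compute for $0\le i<I$
$$\begin{cases}\bar a^i=(1-\omega_i)a^i+\omega_ib^i,\\
b^{i+1}=\arg\min_{b\in Z}\big\{\langle\nabla\phi(\bar a^i),b\rangle+\tfrac12\omega_i\hat L\|b-b^i\|^2\big\},\\
a^{i+1}=(1-\omega_i)a^i+\omega_ib^{i+1}.\end{cases} \tag{5}$$
Under Assumption 2.3 we take $I=\lceil2L\Omega/\varepsilon\rceil$ Bregman gradient steps [3, 16],
$$a^{i+1}=\arg\min_{a\in Z}\big\{\langle\nabla\phi(a^i),a\rangle+LD_h(a,a^i)\big\}, \tag{6}$$
with $\psi$ in place of $h$ for the second block.

---

**Algorithm 1** Alternating minimization with restarted inner solvers

1. Set $(x,y)=(0,0)$.
2. Apply the inner solver to $\Phi(\cdot,y)$ and to $\Phi(x,\cdot)$, obtaining $\hat x$ and $\hat y$.
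3. If $\Phi(\hat x,y)<\Phi(x,y)-\varepsilon/2$, replace $x$ by $\hat x$ and go to step 2.
4. If $\Phi(x,\hat y)<\Phi(x,y)-\varepsilon/2$, replace $y$ by $\hat y$ and go to step 2.
5. Output $(x,y)$.

---

### 3.2 Complexity

The next lemma is standard, and we include the proof for completeness.

**Lemma 3.1** *Scheme (5) under Assumption 2.2 and scheme (6) under Assumption 2.3 both give $\phi(a^I)\le\min_Z\phi+\varepsilon/2$.*

**Proof** Let $a^*$ be a minimizer and put $e_i=\phi(a^i)-\phi(a^*)$. The Hölder condition and the weighted arithmetic–geometric mean inequality give
$$\phi(b)-\phi(a)-\langle\nabla\phi(a),b-a\rangle\le\frac{M}{1+\nu}\|b-a\|^{1+\nu}\le\frac{\hat L}2\|b-a\|^2+\frac\delta2 .$$
Apply this with $a=\bar a^i$ and $b=a^{i+1}$. Using convexity and the optimality of $b^{i+1}$, we get
$$e_{i+1}\le(1-\omega_i)e_i+\tfrac12\omega_i^2\hat L\big(\|a^*-b^i\|^2-\|a^*-b^{i+1}\|^2\big)+\tfrac\delta2 .$$
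Divide by $\omega_i^2$ and sum, noting that $\omega_0=1$ and $(1-\omega_i)/\omega_i^2\le\omega_{i-1}^{-2}$. This yields $e_I\le8\hat LR^2/I^2+I\delta/2$. The second term equals $\varepsilon/4$. The first is at most $\varepsilon/4$, because
$$\Big(\frac{32\hat LR^2}{I^2\varepsilon}\Big)^{1+\nu}=64\cdot16^\nu\Big(\frac{N_\nu}{I}\Big)^{1+3\nu}\le1 .$$

For (6), relative smoothness, convexity and the optimality of $a^{i+1}$ give $\phi(a^{i+1})\le\phi(a)+LD_h(a,a^i)-LD_h(a,a^{i+1})$ for all $a\in Z$. Taking $a=a^i$ shows that $e_i$ is nonincreasing. Taking $a=a^*$ and summing gives $e_I\le L\Omega/I$. □

**Theorem 3.2** *Under Assumption 2.1, with an inner solver of accuracy $\varepsilon/2$, Algorithm 1 returns an $\varepsilon$-partial optimum after at most $2\Delta/\varepsilon+1$ rounds. A round costs*

- (i) *$O(1+N_\nu)$ first-order queries under Assumption 2.2;*
- (ii) *$O(1+L\Omega/\varepsilon)$ first-order and mirror queries under Assumption 2.3;*
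- (iii) *two block queries and three first-order queries if block queries are available.*

**Proof** Every round except the last lowers $\Phi$ by more than $\varepsilon/2$. In the last round, $\Phi(x,y)\le\Phi(\hat x,y)+\varepsilon/2\le\min_X\Phi(\cdot,y)+\varepsilon$, and likewise for $y$. The costs follow from Lemma 3.1. □

**Remark 3.3** If $\nabla\Phi$ satisfies the Hölder condition jointly in $(x,y)$, a minimizer over $X\times Y$ of the linearization at the origin has optimality gap at most $3MR^{1+\nu}$. Algorithm 1 can be started there. For such functions, the restriction $\Delta\le MR^{1+\nu}$ below therefore loses only a constant factor.

## 4 Lower bounds

Throughout this section $T\ge1$ and $N\ge2$ are integers, $\zeta=10^{-4}$ and $B=10^6$. We do not try to optimize constants.

### 4.1 The hard instance

The instance has $T$ stages. Stage $k$ consists of a trigger $s_k\in\mathbb R$, a convex subproblem in $u_k\in\mathbb R^N$, and a record $t_k\in\mathbb R$. With the conventions $A(t_0)=1$ and $A(t_{T+1})=0$, put $a_k=A(t_{k-1})-A(t_k)$ and
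$$f(s,t)=\sum_{k=1}^T\Big[\rho(s_k-a_k-\sigma)+\rho(a_k-s_k-\sigma)+\rho\big(A(t_{k+1})-t_k-\sigma\big)-4A(t_k)\Big].$$
The second block contains copies $s',t'$ of $s,t$, together with $u=(u_1,\dots,u_T)$. Put
$$g(s',t',u)=\Gamma(r,r'),\qquad r_k=s_k'+\ell(u_k)-2\sigma,\qquad r_k'=u_{k,N}-t_k'-2\sigma .$$

The intended behavior is as follows. When $t_{k-1}$ is large and $t_k$ is not, $f$ raises $s_k$ to about $1$. Then $g$ forces all entries of $u_k$ up, and the last entry lifts $t_k$. After that, $s_k$ drops and $u_k$ is free to return to zero. The third term of $f$ fills any gap in the record, so that only one stage is active at a time.

Write $b_k=\rho'(A(t_{k+1})-t_k-\sigma)\in[0,1]$. With $b_0=0$ and $\partial_{s_{T+1}}f=0$, we have
$$\begin{aligned}\partial_{s_k}f&=\rho'(s_k-a_k-\sigma)-\rho'(a_k-s_k-\sigma)\in[-1,1],\\
\partial_{t_k}f&=A'(t_k)\big(\partial_{s_k}f-\partial_{s_{k+1}}f+b_{k-1}-4\big)-b_k\le-A'(t_k)-b_k .\end{aligned} \tag{7}$$
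In particular $\|\nabla f\|\le50\sqrt T$. Each summand of $f$ has a Lipschitz gradient with an absolute constant, and each variable occurs in at most three summands. So $\nabla f$ has an absolute Lipschitz constant $L_f$. Fix
$$\mu=L_f+1,\qquad\eta=\frac{\zeta^2}{16\mu}.$$

We now hide the coordinates. Order the pairs $(k,i)$, with $1\le k\le T$ and $0\le i\le N+1$, lexicographically, and identify them with $1,\dots,J$, where $J=T(N+2)$. Write $\mathbb R^d=(\mathbb R^{d_0})^J$. Let $v_j$ be supported on the $j$th factor, with entries $\pm d_0^{-1/2}$ there. These vectors are orthonormal. For $x\in\mathbb R^d$ and $y=(y',w)\in\mathbb R^d\times\mathbb R^d$, define the *coordinates*
$$\begin{gathered}s_k=B\sqrt T\langle v_{k,0},x\rangle,\qquad t_k=B\sqrt T\langle v_{k,N+1},x\rangle,\\
s_k'=2B\sqrt T\langle v_{k,0},y'\rangle,\qquad t_k'=2B\sqrt T\langle v_{k,N+1},y'\rangle,\\
u_{k,i}=B\sqrt N\langle v_{k,i},w\rangle\quad(1\le i\le N).\end{gathered}$$
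Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R^{2d}$ be the unit balls, and let $\Phi=F+G+H$ with
$$\begin{gathered}F(x)=f(s,t)+\tfrac12\zeta B^2T\|x\|^2,\qquad G(y)=g(s',t',u)+B^2T\big(\|w\|-\tfrac12\big)_+^2,\\
H(x,y)=\tfrac12\mu B^2T\|x-2y'\|^2 .\end{gathered} \tag{8}$$
A superscript $j$ on a function, as in $F^j$, $G^j$ or $\Phi^j$, means that $v_l$ is replaced by $0$ for every $l>j$.

**Lemma 4.1**

- (i) *The function $G$ is convex. The functions $\Phi$ and $\Phi^j$ are continuously differentiable and biconvex on the whole space, and $\Phi(0,0)-\inf\Phi\le5T$.*
- (ii) *For each $\nu\in[0,1]$, the gradients of $F$, $G$, $H$ and $\Phi$ are Hölder continuous on $3X\times3Y$ with exponent $\nu$ and constant $C_1(T+N^{(1+3\nu)/2})$. For $\nu=1$ this holds on the whole space. Moreover, $\|\nabla\Phi\|\le C_1(T+\sqrt N)$ on $3X\times3Y$.*

**Proof** (i) The residuals $r_k$ and $r_k'$ are convex, and $\Gamma$ is convex and nondecreasing, so $G$ and $G^j$ are convex. Convexity in $x$ follows from $\mu>L_f$. Finally, $\Phi(0,0)=\rho(1-\sigma)\le1$ and $\Phi\ge-4T$.

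(ii) All terms other than $g$ have $CT$-Lipschitz gradients. Let $\mathcal D(y)$ be the Jacobian of $y\mapsto(r,r')$. Its rows for different stages are orthogonal, so $\|\mathcal D(y)\|\le W:=2B(\sqrt T+\sqrt N)$. For $\|y-\tilde y\|=e$, Lemma 2.4 gives
$$\|\mathcal D(y)-\mathcal D(\tilde y)\|\le B\sqrt N\min\{2,\ B\sqrt Ne/\gamma\}\le CN^{(1+3\nu)/2}e^\nu .$$
Hence the gradient $\mathcal D(y)^\top\nabla\Gamma(r,r')$ changes by at most
$$CN^{(1+3\nu)/2}e^\nu+W\min\{2,We\}\le\big(CN^{(1+3\nu)/2}+2W^{1+\nu}\big)e^\nu .$$
Since $W^{1+\nu}\le C(T+N^{(1+3\nu)/2})$, the Hölder bounds follow. The last claim follows from the case $\nu=0$ and $\|\nabla\Phi(0,0)\|\le B\sqrt T$. □

### 4.2 Location of the approximate partial optima

The next lemma is the core of the argument. Its tolerance $\eta$ does not depend on $T$ or $N$.

**Lemma 4.2** *Every $\eta$-partial optimum of (8) on $X\times Y$ satisfies $t_T\ge3/8$.*

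**Proof** Let $(x,y)$ be an $\eta$-partial optimum, and suppose that $t_T<3/8$. We use the variables $\xi=B\sqrt Tx$ and $\xi'=2B\sqrt Ty'$. Let $U$ be the matrix with orthonormal columns such that $(s,t)=U^\top\xi$. Then
$$\Phi=f(U^\top\xi)+\tfrac\zeta2\|\xi\|^2+\tfrac\mu2\|\xi-\xi'\|^2+g(U^\top\xi',u)+B^2T\big(\|w\|-\tfrac12\big)_+^2 .$$

*Step 1: the constraints are inactive.* The function $\Phi(x,\cdot)$ is coercive. Let $y^*$ minimize it over the whole space. Denote the values of $\xi',w,s',t',u$ at $y^*$ by $\xi^*,w^*,s^*,t^*,u^*$, and put $(\lambda,\lambda')=\nabla\Gamma(r,r')$ at $y^*$. Then $\lambda,\lambda'\ge0$, $\|(\lambda,\lambda')\|\le1$, and stationarity in $\xi'$ gives
$$\mu(\xi-\xi^*)=U(\lambda,-\lambda'),\qquad s^*=s-\lambda/\mu,\qquad t^*=t+\lambda'/\mu . \tag{9}$$
Comparison with the point $\xi'=\xi$, $w=0$ shows that
$$B^2T\big(\|w^*\|-\tfrac12\big)_+^2\le g(s,t,0)\le\|\xi\|\le B\sqrt T .$$
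So $\|w^*\|\le0.51$. By (9), the $y'$-component of $y^*$ also has norm at most $0.51$. Hence $y^*\in Y$, and $\Phi(x,y)\le\Phi(x,y^*)+\eta$. Strong convexity in $\xi'$ now gives
$$\mu\|\xi'-\xi^*\|\le\sqrt{2\mu\eta}\le\zeta/2. \tag{10}$$

The unconstrained minimizer $\hat\xi$ of $\Phi(\cdot,y)$ satisfies $(\mu+\zeta)\hat\xi=\mu\xi'-U\nabla f(U^\top\hat\xi)$. By (9) and (10),
$$(\mu+\zeta)\|\hat\xi\|\le\mu B\sqrt T+2+50\sqrt T\le(\mu+\zeta)B\sqrt T,$$
so this minimizer is feasible too. Thus $\xi$ is an unconstrained $\eta$-minimizer of a function with a $2\mu$-Lipschitz gradient, and $\|\nabla_\xi\Phi(x,y)\|\le\sqrt{4\mu\eta}=\zeta/2$. Together with (9) and (10), this gives, for every $k$,
$$|\partial_{s_k}f+\zeta s_k+\lambda_k|\le\zeta,\qquad|\partial_{t_k}f+\zeta t_k-\lambda_k'|\le\zeta . \tag{11}$$

*Step 2: exactly one stage is active.* By (7) and (11),
$$A'(t_k)+b_k+\lambda_k'\le2\zeta\qquad\text{whenever } t_k\le1. \tag{12}$$
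If $t_k>1$, then $A'(t_k)=b_k=0$. So $A'(t_k)\le2\zeta$ and $b_k\le2\zeta$ for all $k$.

Call $k$ *on* if $t_k\ge3/8$, and *off* otherwise. By (4), $A(t_k)\ge1-\zeta$ when $k$ is on, and $A(t_k)\le\zeta$ when $k$ is off. The bound on $b_k$ gives $t_k\ge A(t_{k+1})-\sigma-2\zeta$. Hence $t_k\ge-2\sigma$ for all $k$, and $k$ is on whenever $k+1$ is on.

Since $T$ is off, there is an index $p$ such that the off indices are exactly $p,\dots,T$. Then $1-2\zeta\le a_p\le1$, and $|a_k|\le\zeta$ for $k\ne p$. If $s_k>0$, then (11) gives $\partial_{s_k}f\le\zeta$, and hence $s_k\le a_k+\sigma+\zeta$. In view of (9), we have shown that
$$s_k^*\le2\sigma\ \ (k\ne p),\qquad s_p^*\le s_p\le1+2\sigma,\qquad t_k^*\ge-2\sigma\ \ (\text{all }k). \tag{13}$$

*Step 3: the residuals at $y^*$ are small.* Let $y^\circ$ be the point with
$$\xi'=\xi^*+v_{p,N+1},\qquad w=\frac1{B\sqrt N}\sum_{i=1}^Nv_{p,i}.$$
It has $u_p=\mathbf 1$, $u_k=0$ for $k\ne p$, $t_p'=t_p^*+1$ and $\|w\|=1/B$. By (13) and Lemma 2.4(i), all its residuals are nonpositive, so $G(y^\circ)=0$.

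In the variables $(\xi',w)$, the gradient of $G$ at $y^*$ is $(U(\lambda,-\lambda'),0)$. Convexity gives $0=G(y^\circ)\ge G(y^*)-\lambda_p'$. By (12), $G(y^*)\le2\zeta$. Therefore, at $y^*$,
$$\|(r,r')_+\|\le2\sqrt\zeta=0.02,\qquad\lambda_p\le0.02. \tag{14}$$

*Step 4: contradiction.* By (11), (13) and (14), $\partial_{s_p}f\ge-3\zeta-0.02>-0.021$. So (7) gives $s_p>a_p-\sigma-0.021>0.92$, and (9) gives $s_p^*>0.9$. On the other hand, $t_p^*\le\frac38+2\zeta<0.38$. Lemma 2.4(i) now yields
$$r_p+r_p'=s_p^*-t_p^*+\ell(u_p^*)+u_{p,N}^*-4\sigma\ge s_p^*-t_p^*-6\sigma>0.22,$$
which contradicts (14). □

### 4.3 The information in a query

Call a point *$j$-small* if each of its coordinates formed with a vector $v_l$, $l>j$, has absolute value less than $\gamma/2$. For $j=(k,i)$ with $1\le i<N$, call $y$ *ready at $j$* if
$$u_{k,l}\ge\tfrac32\gamma(i+1-l)\qquad\text{for } l=1,\dots,i .$$
Readiness at $j$ depends only on $y$ and $v_1,\dots,v_j$.

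**Lemma 4.3**

- (i) *If $(x,y)$ is $j$-small, then $F=F^{j+1}$ near $x$ and $G=G^{j+1}$ near $y$.*
- (ii) *If $x$ is $j$-small and $j=(k,i)$ with $i\le N$, then $F=F^j$ near $x$.*
- (iii) *If $y$ is $j$-small and $j=(k,N+1)$, then $G=G^j$ near $y$.*
- (iv) *If $y$ is $j$-small, $j=(k,i)$ with $1\le i<N$, and $y$ is not ready at $j$, then $G=G^j$ near $y$.*

**Proof** The hypotheses define open sets, so it suffices to compare values. Suppose that $t_l$ for $l\ge k$ and $s_l$ for $l>k$ have absolute value below $\gamma/2$. Then $A(t_l)=0$ for $l\ge k$, and every term in which one of these coordinates occurs outside $A$ vanishes. So $f$ does not depend on them. This proves (ii) and the claim about $F$ in (i).

If all coordinates $s_l',u_l,t_l'$ of a stage are small, then $r_l,r_l'<0$, and $g$ does not depend on them. This proves (iii). It also proves the claim about $G$ in (i) when $j=0$, $j=(k,N)$ or $j=(k,N+1)$.

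Now let $j=(k,i)$ with $0\le i<N$. Both $u_{k,N}$ and $t_k'$ are small, so $r_k'<0$. For $l>i+1$, Lemma 2.4(ii) gives $\pi_l(u_k)=0$, because $u_{k,l-1}$ is small. If $i\ge1$ and $y$ is not ready at $j$, the same lemma gives $\pi_{i+1}(u_k)=0$. These conclusions persist while the small coordinates are shrunk to zero. Since $\nabla\ell=-\pi$, claims (i) and (iv) follow. □

From now on the signs in the vectors $v_j$ are independent and uniform. Given a query budget $K$, we take
$$d_0=\big\lceil288B^2(T+N)\gamma^{-2}\log\big(40J(3K+1)\big)\big\rceil .$$

**Lemma 4.4** *Consider a deterministic procedure that inspects $v_1,v_2,\dots$ in this order and marks at most $3K+1$ points of $3X\times3Y$. With probability at least $9/10$, every point marked at a time when exactly $j$ vectors have been inspected is $j$-small.*

**Proof** Fix $q$ and $l$. The event that the $q$th point is marked before $v_l$ is inspected depends only on $v_1,\dots,v_{l-1}$, and on this event so does the point. At most two of its coordinates involve $v_l$. Each has the form $\langle v_l,b\rangle$, where $b$ is determined by the point and $\|b\|\le6B\sqrt{T+N}$. Conditionally on $v_1,\dots,v_{l-1}$, Hoeffding's inequality gives
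$$\mathbb P\big(|\langle v_l,b\rangle|\ge\gamma/2\big)\le2\exp\Big(-\frac{d_0\gamma^2}{288B^2(T+N)}\Big)\le\frac1{20J(3K+1)} .$$
A union bound completes the proof. □

When a point of a single block is marked, the other block is taken to be zero.

### 4.4 Hölder continuous gradients

**Theorem 4.5** *There is an absolute constant $c>0$ with the following property. Let $\nu\in[0,1]$, $K\ge1$, $0<\varepsilon\le c\Delta$ and $\Delta\le MR^{1+\nu}$. There is a finite family of problems $\Phi=F+G+H$ satisfying Assumptions 2.1 and 2.2, with a common convex quadratic $H$, on balls of radius $R$ whose dimension is polynomial in $MR^{1+\nu}/\varepsilon$ and $\log K$, such that the following holds.*

*Consider any randomized algorithm that makes at most $K$ first-order and block queries. On some problem of the family, with probability at least $9/10$, either the algorithm does not succeed or both (i) and (ii) hold.*

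- (i) *The numbers $K_1$ of first-order queries and $K_2$ of block queries satisfy*
$$\frac{K_1}{N_\nu}+K_2\ge\frac{c\Delta}{\varepsilon}.$$
- (ii) *If $K_2=0$, the query points $z^1,z^2,\dots$ satisfy $\sum_q\|z^{q+1}-z^q\|\ge cR\Delta/\varepsilon$.*

*For $\nu=0$, the functions $\Phi$ are $M$-Lipschitz on $3X\times3Y$. For $\nu=1$, the gradients of $F$, $G$, $H$ and $\Phi$ are $M$-Lipschitz on the whole space.*

**Proof** Put $c_0=\eta/\max\{5,2C_1\}$ and
$$T=\Big\lfloor\frac{c_0\Delta}{\varepsilon}\Big\rfloor,\qquad N=\Big\lfloor\Big(\frac{c_0MR^{1+\nu}}{\varepsilon}\Big)^{2/(1+3\nu)}\Big\rfloor .$$
If $c\le c_0/4$, then $T\ge4$ and $N\ge2$. The family consists of the functions $(\varepsilon/\eta)\Phi(x/R,y/R)$, with $\Phi$ as in (8). By Lemma 4.1, their initial gap is at most $5T\varepsilon/\eta\le\Delta$, and their Hölder constant is at most
$$\frac{\varepsilon C_1}{\eta R^{1+\nu}}\big(T+N^{(1+3\nu)/2}\big)\le M .$$
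The last two assertions of the theorem follow in the same way. After undoing the scaling, it remains to study algorithms that seek an $\eta$-partial optimum of (8).

Fix a deterministic algorithm, and let it stop if it receives answers that fit no instance. We simulate its run with a counter $j$, initially $0$, inspecting only $v_1,\dots,v_j$.

- At a first-order query, mark the query point. If $j=(k,i)$ with $1\le i<N$ and the point is not ready at $j$, or if $j=J$, keep $j$. Otherwise increase $j$ by one. Answer using $F^j$ and $G^j$.
- At a block query for $x$, raise $j$ to the least index $(k,0)\ge j$, or to $J$ if there is none. At a block query for $y$, raise $j$ to the least index $(k,N+1)\ge j$. Answer using $\Phi^j$, and mark the answer.
- At the end, mark the output points.

Work on the event of Lemma 4.4. By Lemma 4.3, every simulated first-order answer is the true one.

For a block query, Lemma 4.3(ii) and (iii) show that the true and simulated subproblems agree near the simulated answer, up to an additive constant. Both are convex. So the simulated answer solves the true subproblem, and the two solution sets agree near it. It locally minimizes the norm on the convex set of true solutions, and hence it is the true solution of least norm. By induction, the simulated run is the true run.

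If the algorithm succeeds, Lemma 4.2 shows that some output point is not $j$-small for any $j<J$. So the counter ends at $J$, and
$$T(N+2)\le K_1+(N+2)K_2 .$$
Since $N+2\ge c_0^2N_\nu$ and $T\ge c_0\Delta/(2\varepsilon)$, this proves (i).

Now suppose that $K_2=0$. Put $q_0=1$, and let $q_k$ be the query that moves the counter from $(k,N-1)$ to $(k,N)$. At query $q_{k-1}$, all entries of $u_k$ are small, so $\|u_k\|\le\gamma\sqrt N/2\le\sigma\sqrt N/12$. At query $q_k$, the point is ready at $(k,N-1)$, so
$$\|u_k\|^2\ge\frac94\gamma^2\sum_{l=1}^{N-1}l^2\ge\frac9{32}\gamma^2N^3\ge\frac{\sigma^2N}{36}.$$
The map $y\mapsto u_k$ is $B\sqrt N$-Lipschitz. These two query points are therefore at least $\sigma/(12B)$ apart. Summing over $k$ and restoring the scale $R$ proves (ii).

Thus, for every deterministic algorithm, the conclusion holds on at least $9/10$ of the instances. Averaging over the random choices of the algorithm gives the theorem. □

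Taking $K_2=0$ in (i) shows that Theorem 3.2(i) is optimal. Since $N_\nu\ge1$, part (i) also shows that Theorem 3.2(iii) is optimal.

### 4.5 Relative smoothness

We keep the objective (8) and supply kernels for it. Put $\varphi(a)=\gamma\rho(a/\gamma-\frac12)$. This function is convex and satisfies $0\le\varphi(a)\le|a|$. It vanishes for $a\le\gamma/2$, and $\varphi(a)=a-\gamma\ge a/3$ for $a\ge\frac32\gamma$. With $\Lambda=2\mu B^2T$, define
$$Q(y)=\frac{144}{\sigma N}\sum_{k=1}^T\Big(\sum_{i=1}^N\varphi(u_{k,i})\Big)^2,\qquad h(x)=\Lambda\|x\|^2,\qquad\psi(y)=G(y)+Q(y)+\Lambda\|y\|^2 .$$
As in [10], the kernel is the objective plus a term that holds undiscovered coordinates near zero. Squaring the sum within each stage keeps the Bregman diameter small when there are many stages.

**Lemma 4.6** *The kernels $h$ and $\psi$ are strongly convex, and Assumption 2.3 holds with $L=1$ and $\Omega=C_2(T+N)$. The functions $h\pm F$ and $\psi\pm G$ are convex.*

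**Proof** The gradients of $F$ and $\Phi(\cdot,y)$ are $\Lambda$-Lipschitz, and that of $H(x,\cdot)$ is $2\Lambda$-Lipschitz. Since $G$ and $Q$ are convex, all the convexity claims follow.

On $3Y$ we have $G\le\|(s',t')\|+2\|u\|+CT\le C(T+N)$ and $Q\le144\|u\|^2/\sigma\le CN$. Thus $0\le\psi\le C(T+N)$ there. For $y,\tilde y\in Y$, convexity gives
$$D_\psi(\tilde y,y)\le\psi(\tilde y)-2\psi(y)+\psi(2y-\tilde y)\le C(T+N).$$
Finally, $D_h\le4\Lambda$ on $X\times X$. □

Call an index $(k,i)$ *hard* if $N/2\le i\le N-2$.

**Lemma 4.7** *Let $j$ be hard, and let $\hat y$ and $\check y$ minimize $\psi^j+\chi$ and $\psi^{j+1}+\chi$ over $Y$, respectively. If $\hat y$ is $j$-small and $\check y$ is $(j+1)$-small, then $\check y$ minimizes $\psi+\chi$ over $Y$.*

**Proof** Write $j=(k,i)$. If $\check y$ is not ready at $j+1$, then $G=G^{j+1}$ near $\check y$ by Lemma 4.3(iv). Also $Q=Q^{j+1}$ near $\check y$, because $\varphi$ vanishes on small coordinates. The claim then follows by convexity.

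Suppose that $\check y$ is ready at $j+1$, and put $E=\psi^{j+1}-\psi^j$. Adding the optimality inequalities for $\hat y$ and $\check y$ gives $E(\check y)\le E(\hat y)$. Since $\ell$ and $\Gamma$ are $1$-Lipschitz, $|G^{j+1}-G^j|\le|u_{k,i+1}|$ everywhere. Hence $E(\hat y)<\gamma/2$.

At $\check y$, readiness gives $u_{k,i+1}\ge\frac32\gamma$ and
$$\sum_{l=1}^i\varphi(u_{k,l})\ge\frac\gamma2\sum_{l=1}^i(i+2-l)\ge\frac{\gamma i^2}4\ge\frac{\sigma N}{48}.$$
Consequently,
$$E(\check y)\ge\frac{144}{\sigma N}\cdot2\cdot\frac{\sigma N}{48}\cdot\frac{u_{k,i+1}}3-u_{k,i+1}=u_{k,i+1}\ge\tfrac32\gamma,$$
a contradiction. □

**Theorem 4.8** *There is an absolute constant $c>0$ with the following property. Let $0<\varepsilon\le c\Delta$ and $\Delta\le L\Omega$. There is a finite family of problems $\Phi=F+G+H$ with strongly convex kernels satisfying Assumptions 2.1 and 2.3, in a dimension polynomial in $L\Omega/\varepsilon$. They share a convex quadratic $H$, and $Lh\pm F$ and $L\psi\pm G$ are convex. Every randomized algorithm that makes at most*
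$$c\,\frac{\Delta L\Omega}{\varepsilon^2}$$
*first-order and mirror queries succeeds with probability at most $1/10$ on some problem of this family.*

**Proof** Put $c_0=\eta/\max\{5,2C_2\}$, $T=\lfloor c_0\Delta/\varepsilon\rfloor$ and $N=\lfloor c_0L\Omega/\varepsilon\rfloor$. Multiply $\Phi$ by $\varepsilon/\eta$ and both kernels by $\varepsilon/(\eta L)$. Lemmas 4.1 and 4.6 give the stated properties, and we may again argue with the unscaled instance.

For small $c$ we have $N\ge T\ge6$, and the budget $K$ is at most $TN/4$. The number of hard indices is $T(\lfloor N/2\rfloor-1)\ge TN/4$. List them as $j_1<j_2<\cdots$.

Fix a deterministic algorithm. To simulate its $q$th query, first inspect the vectors up to index $j_q$, and then proceed as follows.

- At a first-order query, mark the query point and inspect $v_{j_q+1}$. Answer using the functions truncated at $j_q+1$.
- At a mirror query for $y$, mark the point $\hat y$ of Lemma 4.7 with $j=j_q$, and inspect $v_{j_q+1}$. Then mark $\check y$ and return it.
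- At a mirror query for $x$, return the true answer, since $h$ does not depend on the vectors $v_j$.

The order of inspection is respected because $j_q+1\le j_{q+1}$. Mark the output points at the end.

On the event of Lemma 4.4, all answers are the true ones. This follows from Lemmas 4.3(i) and 4.7 and from the fact that $Q$ does not depend on small coordinates. The vector $v_J$ is never inspected, so every output point has $|t_T|<\gamma/2$. By Lemma 4.2 the algorithm does not succeed. Averaging over its random choices completes the proof. □

## 5 Application to ASABP and IASABP

The hard instances fit the model of [11], with the indicator functions of the two balls included in the coupling term. Each subproblem in (3) is a mirror query, and the Bregman distances evaluated in the line search come from first-order queries. Theorem 4.8 therefore applies to (3) for all step sizes and all inertial weights in $[0,1]$. In the worst case over kernels, no such choice improves on the order attained by Algorithm 1 with the non-inertial solver (6).

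For Euclidean kernels, Theorem 3.2(i) attains the order $\varepsilon^{-3/2}$. The next result shows that many inertial methods cannot.

**Corollary 5.1** *Let $\nu=1$ and $S>0$, and take the family and the constant $c$ of Theorem 4.5. Consider a randomized algorithm that makes at most $K$ first-order queries and no other queries. Suppose that on this family its query points always satisfy*
$$\sum_q\|z^{q+1}-z^q\|^2\le\frac{S\Delta}{M}.$$
*If $K<c^2MR^2\Delta/(S\varepsilon^2)$, then it succeeds with probability at most $1/10$ on some problem of the family.*

**Proof** By the Cauchy–Schwarz inequality, the query path has length at most $\sqrt{KS\Delta/M}<cR\Delta/\varepsilon$. Apply Theorem 4.5(ii). □

Now take $h=\psi=\frac12\|\cdot\|^2$ in (3), with a constant step $\tau<1/M$ and a safeguard parameter $\theta\in(0,1)$. Write $z^k=(x^k,y^k)$, and start from $z^{-1}=z^0=0$. The line search of [11] enforces $\alpha_k^2,\beta_k^2\le\theta/(1+\tau M)$ whenever the corresponding previous step is nonzero. For $M$-Lipschitz $\nabla F$ and $\nabla G$, [11, Lemma 3.3] then states that
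$$\Phi(z^{k+1})+\frac1{2\tau}\|z^{k+1}-z^k\|^2\le\Phi(z^k)+\frac\theta{2\tau}\|z^k-z^{k-1}\|^2. \tag{15}$$

**Corollary 5.2** *Let $\varepsilon\le c\Delta$, $\Delta\le MR^2$ and*
$$K<\frac{c^2(1-\theta)}{18}\cdot\frac{MR^2\Delta}{\varepsilon^2}.$$
*For IASABP with these Euclidean settings, there is a problem in the family of Theorem 4.5 with $\nu=1$ on which none of $z^0,\dots,z^K$ is an $\varepsilon$-partial optimum.*

**Proof** Since $H$ is known, iteration $k$ uses a single first-order query, at $\bar z^k=(\bar x^k,\bar y^k)\in3X\times3Y$. Summing (15) gives $\sum_k\|z^{k+1}-z^k\|^2\le2\tau\Delta/(1-\theta)$. Moreover,
$$\|\bar z^{k+1}-\bar z^k\|\le2\|z^{k+1}-z^k\|+\|z^k-z^{k-1}\|.$$
So Corollary 5.1 applies with $S=18/(1-\theta)$. □

**Remark 5.3** The order $\varepsilon^{-2}$ is already attained without inertia. Suppose that $\Phi$ is biconvex, that $\nabla F$, $\nabla G$ and $\nabla H$ are $M$-Lipschitz, and that $\tau=1/(2M)$ and $\alpha_k=\beta_k=0$. By the optimality conditions in (3), each negative partial gradient of $\Phi$ at $z^{k+1}$ lies within $4M\|z^{k+1}-z^k\|$ of the corresponding normal cone. Hence $z^{k+1}$ is a partial optimum with tolerance $8MR\|z^{k+1}-z^k\|$. Inequality (15) holds here with $\theta=0$, so the best of the first $K$ iterates has tolerance at most $8R\sqrt{M\Delta/K}$.

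## 6 Conclusions

We have determined the dimension-free oracle complexity of finding an $\varepsilon$-partial optimum of a biconvex function, for small $\varepsilon/\Delta$. The results cover Hölder continuous gradients with $\Delta\le MR^{1+\nu}$, relative smoothness with $\Delta\le L\Omega$, and exact block minimization. In each case the complexity is $\Delta/\varepsilon$ times the cost of one convex block subproblem. Alternating minimization with a restarted optimal inner solver is therefore optimal, even among randomized algorithms. Inertia improves the order on smooth Euclidean problems, but only for methods that give up a uniform bound on their squared steps.

The lower bounds require a dimension that grows with $1/\varepsilon$, and Theorem 4.8 concerns a kernel that is part of the unknown instance. They leave open the complexity in fixed dimension, the complexity for a prescribed kernel such as Burg's entropy, and the dependence on the number of blocks when there are more than two.
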